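\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{An Impossibility Theorem on Bayesian Incentive Compatibility and Pareto Efficiency before the Interim Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study social choice without transfers when private payoff vectors are integrable and have a positive joint density on a product of convex sets. Pareto efficiency is evaluated after each agent has observed a signal that leaves him uncertain about the intensity of his preferences. The signal may reveal his exact preferences over lotteries and his payoffs to any finite precision. We show that every Bayesian incentive compatible rule that is efficient in this weak sense is deterministic and ordinal. This implies the ex ante impossibility theorem of Kikuchi and Koriyama. If beliefs about the others' rankings are locally bounded away from zero, the rule is strategy-proof. It is then dictatorial when there are at least three alternatives and all rankings are possible. Examples show that dictatorship can fail without the condition on beliefs, or under exact interim efficiency.
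\end{abstract}

\section{Introduction}

A group must choose one of finitely many alternatives. Payoffs are private and possibly correlated, and money cannot be used. \cite{KK} proved that, if payoffs have a positive density on a cube, only dictatorships are both ex ante Pareto efficient and Bayesian incentive compatible. Ex ante efficiency is demanding, because it gives each agent a single welfare weight whatever his type. Those authors left open what happens under the weaker requirements of interim and ex post efficiency.

This paper extends the impossibility to stages arbitrarily close to the interim one. We evaluate each agent's welfare conditional on a signal about his own type, so that his weight may vary with the signal. The only restriction is that the signal, together with his preferences over lotteries, does not reveal the exact scale of his payoffs. Every signal with finitely or countably many values qualifies.

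Our theorem has three parts. First, for any positive density with finite mean on a product of convex type sets, an efficient and incentive compatible rule is deterministic and ordinal. This part alone implies the theorem of \cite{KK}. Second, if beliefs about the others' rankings are locally bounded away from zero, the rule is strategy-proof. This condition holds for independent types, for densities bounded away from zero and infinity, and for nonsingular normal distributions. Third, if in addition there are at least three alternatives and all rankings are possible, the rule is dictatorial.

We also show where the impossibility stops. With two alternatives, weighted majority rules become possible. With three or more, the condition on beliefs cannot be dropped. Finally, an example with two agents and three alternatives shows that the theorem fails under interim and ex post efficiency, even for a density bounded away from zero and infinity.

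The proof uses \textit{twins}: two types with the same signal and the same preferences over lotteries, but with different intensities. Efficiency gives twins the same welfare weight, and incentive compatibility then gives them the same outcomes. Every decision must therefore be won by a margin. A small change in an agent's type could overcome this margin only through a jump in his weight, and the neighboring types would exploit such a jump.

\subsection{Related literature}

The closest result is Theorem 1 of \cite{KK}. Its predecessors are \cite{BP}, for two agents with opposed rankings of three alternatives, and \citet[Theorem 8]{EMMS}, for beliefs that do not depend on one's own type. These results concern weights that are constant across types. \cite{KK} argue that an agent gains by exaggerating his best and worst payoffs. That argument does not apply when an exaggerated report may receive a lower weight, although our Lemma \ref{lem:dom} builds on its dominance idea. The link between the stage of evaluation and the dependence of weights on types is taken from \cite{HM}.

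\cite{EMMS} also derive ordinality properties from incentive compatibility and continuity. We assume no continuity. \cite{AK}, for two alternatives and independent types, characterize rules that are efficient \textit{among incentive compatible rules} in terms of weighted majority. \cite{Kim} shows that with more alternatives an incentive compatible cardinal rule can outperform all ordinal rules. Like \cite{KK}, we compare a rule with all feasible rules.

Another line of work imposes stronger incentive requirements. \cite{Gib} and \cite{Sat} obtain dictatorship from strategy-proofness. \cite{Hyl} does so for cardinal rules that select an efficient lottery at each profile; see \cite{Brandt} for recent extensions. \cite{MS} obtain dictatorship for generic independent priors, assuming that the rule is ordinal and ordinally Bayesian incentive compatible. In our theorem, ordinality and strategy-proofness are conclusions. The passage from neighboring rankings to arbitrary ones in Proposition \ref{prop:sp} is a known argument; see \cite{Car} and \cite{Sato}.

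\section{The impossibility theorem}

There is a finite set $I$ of $n\geq2$ agents and a finite set $X$ of $m\geq2$ alternatives. The \textit{type} of agent $i$ is a random payoff vector $U_i=(U_i^x)_{x\in X}$. It takes values in a convex Borel set $T_i\subseteq\mathbb{R}^m$ with nonempty interior. Put $U:=(U_i)_{i\in I}$ and $T:=\prod_iT_i$. The following assumption is maintained throughout.

\begin{as}\label{as:dist}
$\E\|U\|<\infty$, and $U$ has a density that is positive almost everywhere on $T$.
\end{as}

The model of \cite{KK} is the case $T_i=[0,1]^m$, which we call \textit{the cube}.\footnote{We read their ``density with full support'' as a density that is positive almost everywhere. Full topological support would not suffice for their theorem. Let $n\geq3$. Take open boxes $O_1,O_2,\dots$ such that every nonempty open subset of $T$ contains one of them, and a single alternative $x_k$ uniquely maximizes $\sum_iu_i^x$ throughout $O_k$. Choose compact nowhere dense sets $C_{ik}$ of positive measure, disjoint across $k$, with $\prod_iC_{ik}\subset O_k$. Let the prior be a mixture, with positive weights, of the uniform distributions on these products. Select $x_k$ whenever at least $n-1$ agents report types in their sets $C_{ik}$, and a fixed alternative otherwise. This rule is almost surely utilitarian and is not dictatorial, and no unilateral lie changes its outcome.}

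A \textit{social choice function} (SCF) is a Borel map $f=(f^x)_{x\in X}$ from $T$ to the set $\Delta(X)$ of lotteries. We identify an alternative with the lottery that selects it surely. We also identify SCFs that agree almost surely. An SCF is \textit{Bayesian incentive compatible} if it has a version $f$ such that, for every $i$, almost every $u_i\in T_i$, and every $u_i'\in T_i$,
\begin{equation}\label{eq:bic}
\E[u_i\cdot f(u_i,U_{-i})\mid U_i=u_i]\geq\E[u_i\cdot f(u_i',U_{-i})\mid U_i=u_i].
\end{equation}
It is \textit{dictatorial} if some fixed agent almost surely obtains his best alternative.

Almost every type $u_i$ is \textit{strict}, meaning that its coordinates are distinct. A strict type has a \textit{ranking} $R(u_i)$ of $X$, an \textit{intensity} $s(u_i)$, and a \textit{normalized type} $\theta(u_i)$, where
\[
s(u_i):=\max_xu_i^x-\min_xu_i^x,\qquad
\theta^x(u_i):=\frac{u_i^x-\min_yu_i^y}{s(u_i)}.
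\]
The normalized type describes the agent's preferences over lotteries.

Let $\mathcal{R}_i$ be the set of rankings of strict types in $T_i$. Each of them has positive probability. An \textit{ordinal rule} is a map $F:\prod_i\mathcal{R}_i\to X$; in particular, it is deterministic. An SCF $f$ is \textit{given by} $F$ if $f(U)=F((R(U_i))_{i\in I})$ almost surely. The rule $F$ is \textit{strategy-proof} if $F(\succ_i',\succ_{-i})\succ_iF(\succ_i,\succ_{-i})$ never holds.

A \textit{signal profile} $Z=(Z_i)_{i\in I}$ consists of random variables $Z_i=\zeta_i(U_i)$, where each $\zeta_i$ is a Borel map into a Euclidean space. An SCF $f$ is \textit{$Z$-efficient} if there is no SCF $g$ such that
\[
\E[U_i\cdot g(U)\mid Z_i]\geq\E[U_i\cdot f(U)\mid Z_i]\quad\text{almost surely, for all $i$},
\]
with strict inequality with positive probability for some $i$. Constant signals give \textit{ex ante} efficiency, and $Z_i=U_i$ gives \textit{interim} efficiency. By iterated expectations, finer signals give a weaker requirement.

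We call $Z$ \textit{imprecise} if, for every $i$, the conditional distribution of $s(U_i)$ given $(Z_i,\theta(U_i))$ is almost surely not a point mass. By Assumption \ref{as:dist}, the distribution of $s(U_i)$ given $\theta(U_i)$ is almost surely atomless. It stays so after conditioning on a further variable with countably many values. Thus constant signals are imprecise. So are signals that reveal $\theta(U_i)$ exactly, together with all payoffs rounded to any fixed number of digits.

Two parts of the theorem use a condition on beliefs.

\begin{as}\label{as:bel}
For every $i$ and every compact subset $C$ of the interior of $T_i$, there is $\beta>0$ such that almost every type in $C$ assigns conditional probability at least $\beta$ to each ranking profile in $\prod_{j\neq i}\mathcal{R}_j$.
\end{as}

This holds if types are independent, or if the density is bounded away from zero and infinity. It also holds for a nonsingular normal distribution, under which these conditional probabilities are positive and continuous in the type.

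\begin{theorem}\label{thm:main}
Under Assumption \ref{as:dist}, let $f$ be $Z$-efficient for some imprecise signal profile $Z$.
\begin{enumerate}
\item[(i)] If $f$ is Bayesian incentive compatible, then it is given by an ordinal rule.
\item[(ii)] Under Assumption \ref{as:bel}, $f$ is Bayesian incentive compatible if and only if it is given by a strategy-proof ordinal rule.
\item[(iii)] Under Assumption \ref{as:bel}, if $m\geq3$ and each $\mathcal{R}_i$ contains all rankings, then $f$ is Bayesian incentive compatible if and only if it is dictatorial.
\end{enumerate}
\end{theorem}

A dictatorship is $Z$-efficient for every $Z$, since any change on a set of positive probability lowers the dictator's expected payoff. Under the conditions of (iii), the $Z$-efficient and Bayesian incentive compatible SCFs are therefore exactly the dictatorships.

Part (i) yields the theorem of \cite{KK} and extends it to convex type sets. Neither Assumption \ref{as:bel} nor $m\geq3$ is needed for this.

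\begin{cor}\label{cor:exante}
Under Assumption \ref{as:dist}, an ex ante efficient and Bayesian incentive compatible SCF is dictatorial or almost surely constant. On the cube, it is dictatorial.
\end{cor}

\section{Proof of the theorem}

We first show that an efficient SCF maximizes a sum of scores on randomly sampled finite sets of types (Proposition \ref{prop:eff}). Working with finite sets gives strictly positive weights and avoids separation in infinite dimensions. We then use incentive compatibility to obtain ordinality (Proposition \ref{prop:ord}) and strategy-proofness (Proposition \ref{prop:sp}).

\bigskip

A \textit{twin pair} for agent $i$ is a random triple $(A_i,B_i,\gamma_i)$ with two properties. The types $A_i$ and $B_i$ have a common distribution $Q_i$, with the same null sets as Lebesgue measure on $T_i$. Moreover, almost surely,
\[
A_i\neq B_i,\qquad\theta(A_i)=\theta(B_i),\qquad\gamma_i\in(0,\infty)\setminus\{1\}.
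\]
A \textit{sample} consists of copies $(A_{ik},B_{ik},\gamma_{ik})$ of these triples, independent across $i\in I$ and $k\geq1$. We call $A_{ik}$ and $B_{ik}$ \textit{twins}. Almost surely, the sampled types of each agent are strict and distinct. Put $T_i^K:=\{A_{ik},B_{ik}:k\leq K\}$, and call $\prod_iT_i^K$ the \textit{$K$-grid}. A \textit{sample profile} is a member of some grid.

A \textit{score system} for $f$ on the $K$-grid assigns a vector $v_i(t_i)=r_i(t_i)\theta(t_i)$ to each $t_i\in T_i^K$, subject to two conditions:
\begin{itemize}
\item $r_i(t_i)>0$, and $r_i(B_{ik})=\gamma_{ik}r_i(A_{ik})$ for $k\leq K$;
\item at each profile $(t_i)_{i\in I}$ in the grid, every alternative that $f$ selects with positive probability maximizes $\sum_iv_i^x(t_i)$ over $x\in X$.
\end{itemize}
We call $f$ \textit{responsively utilitarian} if, for some twin pairs, it almost surely has a score system on every $K$-grid. The systems for different $K$ need not be related. This property does not depend on the version of $f$, because the sample profiles almost surely avoid any given null set.

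\begin{prop}\label{prop:eff}
If $f$ is $Z$-efficient for an imprecise $Z$, then $f$ is responsively utilitarian.
\end{prop}

\begin{proof}
\textit{The twins.} Draw a value of $(Z_i,\theta(U_i))$, and draw $A_i$ and $B_i$ independently from the conditional distribution of $U_i$ given that value. Then condition the whole experiment on the event $s(A_i)\neq s(B_i)$. By symmetry, the two types have a common distribution $Q_i$. Its density relative to the distribution of $U_i$ is proportional to $\Prob\{s(B_i)\neq s(A_i)\mid A_i=u_i\}$, computed before the last conditioning. This is almost surely positive because $Z$ is imprecise. With $\gamma_i:=s(B_i)/s(A_i)$ we obtain a twin pair, and $\zeta_i(A_i)=\zeta_i(B_i)$ almost surely.

\textit{No improvement on a grid.} Fix $K$ and index the profiles of the $K$-grid as $t^\alpha$, where $\alpha\in J:=(\{1,\dots,K\}\times\{A,B\})^I$. Each $t^\alpha$ has distribution $Q:=\bigotimes_iQ_i$. For $q=(q_\alpha)\in\Delta(X)^J$, put
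\[
G_{ik}(q):=\sum_{\alpha:\ \alpha_i\in\{k\}\times\{A,B\}}t_i^\alpha\cdot\big(q_\alpha-f(t^\alpha)\big).
\]
Consider the linear program
\begin{equation}\label{eq:lp}
\max_{q\in\Delta(X)^J}\ \sum_{i,k}G_{ik}(q)\quad\text{subject to }G_{ik}(q)\geq0\text{ for all }i,k.
\end{equation}
The point $q^0:=(f(t^\alpha))_\alpha$ is feasible and has value zero. We claim that it is almost surely optimal.

Let $q^*$ be the solution of least Euclidean norm. It is a semialgebraic, hence Borel, function of the vectors $t^\alpha$ and $f(t^\alpha)$. Let $\rho>0$ be the density of the distribution of $U$ relative to $Q$, and put $\kappa:=\min_\alpha\rho(t^\alpha)>0$. Define
\[
g(u):=\frac1{|J|}\sum_{\alpha\in J}\E\left[f(t^\alpha)+\frac{\kappa}{\rho(t^\alpha)}\big(q^*_\alpha-f(t^\alpha)\big)\ \middle|\ t^\alpha=u\right].
\]
Each expression inside the expectation is a lottery, so $g$ is an SCF. For every bounded Borel function $\phi\geq0$, changing measure to $Q$ and using $\zeta_i(A_{ik})=\zeta_i(B_{ik})$ gives
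\[
\E\big[\phi(Z_i)\,U_i\cdot(g(U)-f(U))\big]
=\frac1{|J|}\E\Big[\kappa\sum_k\phi(\zeta_i(A_{ik}))\,G_{ik}(q^*)\Big]\geq0.
\]
All terms are integrable, since $\E[\kappa\|t^\alpha\|]\leq\E\|U\|$. Thus $g$ gives every agent at least as much as $f$, conditional on his signal. By $Z$-efficiency, the left side vanishes for $\phi\equiv1$. Hence all $G_{ik}(q^*)$ vanish almost surely, which proves the claim.

\textit{The scores.} When $q^0$ solves (\ref{eq:lp}), linear programming duality gives multipliers $\mu_{ik}\geq0$ such that $q^0$ maximizes $\sum_{i,k}(1+\mu_{ik})G_{ik}(q)$ over all of $\Delta(X)^J$. This maximization separates across $\alpha$. A type $t_i$ differs from $s(t_i)\theta(t_i)$ by a constant vector. Therefore $r_i(t_i):=(1+\mu_{ik})s(t_i)$, for $t_i\in\{A_{ik},B_{ik}\}$, defines a score system.
\end{proof}

From here through Proposition \ref{prop:sp}, let $f$ be responsively utilitarian and satisfy (\ref{eq:bic}). For types $t,t'$ of agent $i$ and alternatives $a,b$, put
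\[
\Gamma_i(t,t',a,b):=\{u_{-i}:f^a(t,u_{-i})>0\text{ and }f^b(t',u_{-i})>0\}.
\]
Fix a realization of the sample that has a score system on every grid and has the following properties.
\begin{enumerate}
\item[(S1)] The sampled types of agent $i$ are strict and dense in $T_i$. Each satisfies (\ref{eq:bic}), and its conditional density over $u_{-i}$ is positive almost everywhere.
\item[(S2)] For sampled $t,t'$, the set $\Gamma_i(t,t',a,b)$ has positive measure if and only if it contains a profile of sampled types of the other agents.
\item[(S3)] For each ranking profile and each $a$, if the set of $u$ with those rankings and with $f^a(u)>0$ has positive measure, then it contains a sample profile.
\end{enumerate}
These properties hold almost surely. For (S2), condition on agent $i$'s sample. The countably many sampled profiles of the others avoid any given null set, while the independent profiles $(A_{jk})_{j\neq i}$, $k\geq1$, hit any given set of positive measure. The same reasoning gives (S1) and (S3).

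For a vector $v\in\mathbb{R}^m$, write $v^{ab}:=v^a-v^b$. If $f^a(t,t_{-i})>0$ and $f^b(t',t_{-i})>0$, then every score system on a grid containing both profiles satisfies
\begin{equation}\label{eq:mon}
v_i^{ab}(t')\ \leq\ \sum_{j\neq i}v_j^{ba}(t_j)\ \leq\ v_i^{ab}(t).
\end{equation}
Call sampled types $t,t'$ of agent $i$ \textit{interchangeable} if, for every sampled $t_{-i}$, the lotteries $f(t,t_{-i})$ and $f(t',t_{-i})$ are the same point mass. The first lemma says that, unless they are interchangeable, neither of two types with the same ranking has uniformly larger score differences than the other.

\begin{lem}\label{lem:dom}
Let $t,t'$ be sampled types of agent $i$ that have the same ranking $\succ$ and are not interchangeable. Then there are $a\succ b$ such that $v_i^{ab}(t')\leq v_i^{ab}(t)$ in every score system on every sufficiently large grid.
\end{lem}

\begin{proof}
By (S2) and (\ref{eq:mon}), it suffices to find $a\succ b$ for which $\Gamma_i(t,t',a,b)$ has positive measure. Suppose there is no such pair. Since the types are not interchangeable, (S2) gives $a\neq b$ for which this set has positive measure, and necessarily $b\succ a$. The gain of type $t$ from reporting $t'$ against $u_{-i}$ is
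\[
\sum_{x,y\in X}f^x(t,u_{-i})\,f^y(t',u_{-i})\,(t^y-t^x).
\]
Almost everywhere, no term is negative. On a set of positive measure, the term $(x,y)=(a,b)$ is positive. This contradicts (S1).
\end{proof}

The second lemma provides the margin. For a sampled profile $t_{-i}$ with $t_j\in\{A_{jk_j},B_{jk_j}\}$, put
\[
\eta(t_{-i}):=\min_{j\neq i}|\gamma_{jk_j}-1|>0.
\]
This number does not depend on the grid or on the score system.

\begin{lem}\label{lem:margin}
(a) Twins are interchangeable. In particular, $f$ is deterministic at every sample profile.

(b) Let $f(t,t_{-i})=a\neq b=f(t',t_{-i})$ at two sample profiles. Then every score system on a grid containing them satisfies
\[
v_i^{ab}(t)\geq\big(1+\eta(t_{-i})\big)\,v_i^{ab}(t').
\]
\end{lem}

\begin{proof}
(a) Twins have the same ranking, and $v_i(B_{ik})=\gamma_{ik}v_i(A_{ik})$. If they were not interchangeable, Lemma \ref{lem:dom}, applied in both orders, would give $\gamma_{ik}\leq1$ and $\gamma_{ik}\geq1$. But $\gamma_{ik}\neq1$.

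(b) Put $d_j:=v_j^{ba}(A_{jk_j})$. By (a), replacing any of the types $t_j$ by their twins changes neither outcome. Thus (\ref{eq:mon}) shows that all the sums $\sum_{j\neq i}\varepsilon_jd_j$, with $\varepsilon_j\in\{1,\gamma_{jk_j}\}$, lie in $[v_i^{ab}(t'),v_i^{ab}(t)]$. Comparing the largest sum with the smallest gives
\[
v_i^{ab}(t)-v_i^{ab}(t')\geq\sum_{j\neq i}|\gamma_{jk_j}-1|\,|d_j|
\geq\eta(t_{-i})\sum_{j\neq i}d_j\geq\eta(t_{-i})\,v_i^{ab}(t').\qedhere
\]
\end{proof}

\begin{prop}\label{prop:ord}
A responsively utilitarian and Bayesian incentive compatible SCF $f$ is given by an ordinal rule $F$. This rule agrees with $f$ at every profile of the sample fixed above.
\end{prop}

\begin{proof}
Fix $i$, a sampled $t_{-i}$, and a ranking ${\succ}\in\mathcal{R}_i$. Write $\eta:=\eta(t_{-i})$. For types $t,t'$ with ranking $\succ$, put
\[
D(t,t'):=\max_{a\succ b}\frac{t^{ab}}{(t')^{ab}}\Big/\min_{a\succ b}\frac{t^{ab}}{(t')^{ab}}.
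\]
The function $D$ is symmetric and continuous, and $D(t,t)=1$. Its value does not change when the types are replaced by their scores.

Suppose that $t,t'$ are sampled and $f(t,t_{-i})=a\neq b=f(t',t_{-i})$. Exchanging the types if necessary, assume $a\succ b$. Take a score system on a sufficiently large grid. Lemma \ref{lem:margin}(b) gives $v_i^{ab}(t)/v_i^{ab}(t')\geq1+\eta$. Lemma \ref{lem:dom}, with the roles of the types reversed, gives $x\succ y$ with $v_i^{xy}(t)/v_i^{xy}(t')\leq1$. Hence $D(t,t')\geq1+\eta$.

The types with ranking $\succ$ form a convex, relatively open subset of $T_i$, in which the sample is dense. Take any two sampled types in this set. Subdivide the segment between them finely, and approximate the division points by sampled types. This gives a chain whose consecutive members satisfy $D<1+\eta$, so the outcome against $t_{-i}$ is constant along it.

Changing one agent's type at a time, we conclude that the outcome at sample profiles is a function $F$ of the rankings alone. By (S3), $f$ is given by $F$.
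\end{proof}

\begin{prop}\label{prop:sp}
Under Assumption \ref{as:bel}, the rule $F$ of Proposition \ref{prop:ord} is strategy-proof.
\end{prop}

\begin{proof}
Fix $i$. Let $\bar u$ be an interior point of $T_i$ with exactly one tied pair, $\bar u^x=\bar u^y$. The strict types near $\bar u$ have two rankings, $\succ$ and $\succ'$, which differ only in that $x\succ y$ and $y\succ'x$.

\bigskip
\noindent\textbf{Claim A.} \textit{Against every $\succ_{-i}$, a switch from $\succ$ to $\succ'$ either leaves the outcome unchanged or changes it from $x$ to $y$.}
\bigskip

Choose one sampled $t_{-i}$ for each ranking profile of the others, and let $\eta>0$ be the least of the finitely many numbers $\eta(t_{-i})$. Choose sampled types $t,t'$ with rankings $\succ,\succ'$, so close to $\bar u$ that
\begin{equation}\label{eq:close}
\frac1{1+\eta}<\frac{t^{ab}}{(t')^{ab}}<1+\eta\quad\text{whenever $a\neq b$ and $\{a,b\}\neq\{x,y\}$}.
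\end{equation}
Take a score system on a grid containing all these types. There are $\lambda,\lambda'>0$ with $v_i^{ab}(t)=\lambda t^{ab}$ and $v_i^{ab}(t')=\lambda'(t')^{ab}$ for all $a,b$. Claim A is unchanged when $(\succ,x)$ and $(\succ',y)$ are exchanged, so we may assume $\lambda\leq\lambda'$.

Suppose that $F(\succ,\succ_{-i})=a\neq b=F(\succ',\succ_{-i})$. If $\{a,b\}=\{x,y\}$, then (\ref{eq:mon}) forces $a=x$ and $b=y$. Otherwise we must have $b\succ a$. Indeed, if $a\succ b$, Lemma \ref{lem:margin}(b) would give
\[
\frac{t^{ab}}{(t')^{ab}}\geq(1+\eta)\frac{\lambda'}{\lambda}\geq1+\eta,
\]
contrary to (\ref{eq:close}). Thus every change not allowed by Claim A is an improvement according to $\succ$.

Suppose that such a change occurs, from $a$ to $b$ against some $\succ_{-i}$. Then $\bar u^{ba}>0$. Choose $\delta>0$ and a closed ball around $\bar u$, inside the interior of $T_i$, on which $u_i^{ba}\geq\delta$. Let $\beta$ be given by Assumption \ref{as:bel} for this ball. By Fubini's theorem, for almost every report of agent $i$, the outcome is given by $F$ for almost every $u_{-i}$. Fix such a report $u_i'$ with ranking $\succ'$. Almost every type $u_i$ in the ball with ranking $\succ$ gains at least
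\[
\beta\delta-u_i^{xy}
\]
by reporting $u_i'$. This bound is positive on a nonempty open set of such types near $\bar u$, contradicting (\ref{eq:bic}). Claim A follows.

Now take any true ranking and any reported ranking in $\mathcal{R}_i$. Choose interior types with these rankings such that no point of the segment between them has two tied pairs. This is possible because two ties define a subspace of codimension two. The segment lies in the interior of $T_i$ and reverses each pair at most once. Follow it from the true ranking to the reported one, holding $\succ_{-i}$ fixed. By Claim A, each change of outcome is from some $x$ to some $y$ that the true ranking places below $x$. Hence the misreport is not profitable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:eff} and \ref{prop:ord} give (i), and Proposition \ref{prop:sp} gives necessity in (ii). Conversely, a strategy-proof ordinal rule satisfies (\ref{eq:bic}) if every nonstrict report of agent $i$ is treated as a fixed ranking in $\mathcal{R}_i$.

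For (iii), an alternative that everyone ranks first has the strictly largest total score, so $F$ is onto $X$. The theorem of \cite{Gib} and \cite{Sat} states that, for $m\geq3$, a strategy-proof map from all profiles of strict rankings onto $X$ always selects the best alternative of one fixed agent. Thus $f$ is dictatorial. The converse follows from (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exante}]
The set of ex ante payoff profiles is convex. As in \citet[Proposition 1]{KK}, a supporting hyperplane gives weights $\lambda_i\geq0$, not all zero, such that $f$ almost surely maximizes $\sum_i\lambda_iU_i^x$. If only one weight is positive, $f$ is dictatorial.

Otherwise, the hyperplanes $\{\sum_i\lambda_iu_i^{ab}=0\}$ are distinct from the hyperplanes $\{u_j^{xy}=0\}$. The two families cut the interior of $T$ into open cells. On each cell, both the maximizer and the ranking profile are constant. Crossing a single hyperplane of the second family leaves the maximizer unchanged. Crossing one of the first family leaves the rankings unchanged, and hence also the maximizer, by Theorem \ref{thm:main}(i). Any two cells are joined by a segment that crosses one hyperplane at a time, so $f$ is almost surely constant. On the cube a constant SCF is inefficient, because every alternative is unanimously best with positive probability.
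\end{proof}

\section{Interpretation in terms of cardinal voting}

Suppose that a designer tries to discourage exaggeration by making the weight of a ballot depend on its content. A voter who reports $u_i$ receives a weight $\lambda_i(u_i)>0$, and the largest weighted sum wins. The \textit{spread} of his weighted ballot is $r_i(u_i):=\lambda_i(u_i)s(u_i)$. Our results apply to every such design in which normalized types leave the spreads undetermined, however irregular the weights are.

\begin{cor}\label{cor:voting}
Let $\lambda_i:T_i\to(0,\infty)$ be Borel functions such that, for every $i$, the distribution of $r_i(U_i)$ given $\theta(U_i)$ is almost surely not a point mass. If $f$ almost surely maximizes $\sum_i\lambda_i(U_i)U_i^x$, then statements (i)--(iii) of Theorem \ref{thm:main} hold for $f$, each under its stated conditions.
\end{cor}

\begin{proof}
Construct twins as in Proposition \ref{prop:eff}, with constant signals and with $r_i$ in place of $s$. The vectors $r_i(t_i)\theta(t_i)$ almost surely form a score system on every grid. Thus $f$ is responsively utilitarian, which is the only consequence of efficiency used in the proof of the theorem.
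\end{proof}

With two alternatives we can list all the rules that survive. A \textit{weighted majority rule} on $X=\{a,b\}$ has weights $w_i>0$ and a quota $\tau\in(0,\sum_iw_i)$ that is not the total weight of any coalition. It selects $a$ if and only if the agents who prefer $a$ have total weight above $\tau$.

\begin{cor}\label{cor:binary}
Let $m=2$, and let Assumption \ref{as:dist} hold on the cube. An SCF is Bayesian incentive compatible and $Z$-efficient for some imprecise $Z$ if and only if it is given by a weighted majority rule.
\end{cor}

\begin{proof}
\textit{``Only if'' part.} Use the sample of Section 3. For each $i$, take one pair of twins who prefer $a$ and one pair who prefer $b$. In a score system covering them all, let $w_i^+$ and $w_i^-$ be the averages of $r_i$ over these two pairs. Put $w_i:=w_i^++w_i^-$ and $\tau:=\sum_iw_i^-$.

Fix the coalition $C$ of agents who prefer $a$. The $2^n$ choices of twins give the same outcome. Their total score differences between $a$ and $b$ are all nonnegative if that outcome is $a$, and all nonpositive if it is $b$. They are not all equal. Their average, $\sum_{i\in C}w_i-\tau$, is therefore nonzero and has the required sign.

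\textit{``If'' part.} The rule is strategy-proof, hence Bayesian incentive compatible. Put $w_i^-:=\tau w_i/\sum_jw_j$ and $w_i^+:=w_i-w_i^-$. For $\varepsilon>0$, let $Z_i$ reveal the ranking and the integer $k_i:=\lfloor\varepsilon^{-1}\log s(U_i)\rfloor$. These signals are imprecise. Set $\lambda_i(Z_i):=w_i^\pm e^{-\varepsilon k_i}$, with the sign $+$ if $i$ prefers $a$ and $-$ otherwise. Then
\[
w_i^\pm\leq\lambda_i(Z_i)s(U_i)<e^\varepsilon w_i^\pm.
\]
Since no coalition has weight $\tau$, the rule maximizes $\sum_i\lambda_i(Z_i)U_i^x$ when $\varepsilon$ is small. For any SCF $g$, the variables $\lambda_i(Z_i)U_i\cdot(g(U)-f(U))$ are thus bounded and have a nonpositive sum. Taking expectations shows that $f$ is $Z$-efficient.
\end{proof}

In particular, simple majority with an odd number of agents is efficient under sufficiently precise signals, although it is not ex ante efficient. The condition $m\geq3$ in Theorem \ref{thm:main}(iii) is therefore needed.

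\section{Limits of the theorem}

Both examples below are on the cube. The first shows that Assumption \ref{as:bel} cannot be omitted from parts (ii) and (iii).

\begin{ex}
Let $X=\{1,\dots,m\}$ with $m\geq3$. Let $b(u_i)$ be the best alternative of type $u_i$, with ties broken in a fixed order, and let $\delta(u_i)$ be the difference between its two largest payoffs. Let the density be proportional to $1$ if all agents have the same best alternative, and to $m^{-n}\prod_j\delta(u_j)$ otherwise. Assumption \ref{as:dist} holds. Consider the nondictatorial SCF $f(u):=\min_jb(u_j)$.

\textit{Efficiency.} Take the imprecise signals $Z_i=b(U_i)$. Suppose that $g$ is at least as good as $f$ for every agent and every signal. Assume inductively that $g=f$ almost surely on $\{f<k\}$. On the event $\{Z_i=k,\ f\geq k\}$, the rule $f$ selects agent $i$'s best alternative, so $g$ must do so too. Taking the union over $i$ gives $g=f$ almost surely on $\{f=k\}$. Hence $f$ is $Z$-efficient.

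\textit{Incentives.} Let $b(u_i)=k$. Reporting a best alternative above $k$ changes the outcome only when truth would give $k$, so it cannot help. Reporting one below $k$ loses at least $\delta(u_i)$ when all the others rank $k$ first, and gains at most $1$ otherwise. Up to a common factor, the conditional probability of the first event is $m^{1-n}$, and that of the second is at most $m^{-n}\delta(u_i)$. So this report cannot help either.
\end{ex}

The second example shows that imprecision cannot be omitted from any part of the theorem. It uses the expected externality payments of \cite{AGV}, paid through tie-breaking probabilities. The analogy between probabilities and payments also appears in \cite{BP}.

\begin{ex}
Let $n=2$ and $m=3$. For a strict type $u_i$, let $\hat u_i$ be the positive affine transformation that gives the best, middle and worst alternatives the payoffs $1$, $0$ and $-y_i$. This defines a parameter $y_i>0$.

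Let the density be proportional to $h(y_1)h(y_2)\,\omega$. Here $h(y)=1$ for $y<1$ and $h(y)=3$ otherwise. The factor $\omega$ equals $1$ if the two rankings are opposite, $20$ if they differ only in the order of the top two alternatives, and $200$ otherwise. This density is bounded away from zero and infinity, so Assumption \ref{as:bel} holds.

Under the uniform distribution, $y_i$ is atomless, has median $1$, and is independent of the ranking. Under our prior, each agent therefore believes that the other's parameter $z$ is independent of the other's ranking. Its distribution $\nu$ does not depend on his own type, and $\nu\{z<1\}=1/4$. He assigns probability $\omega/821$ to each ranking of the other.

Define $f$ as follows, where $y$ is one agent's reported parameter and $z$ is the other's. Nonstrict reports are treated as a fixed strict type.
\begin{itemize}
\item If the best alternatives coincide, select that alternative.
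\item If exactly one agent's best alternative is the other's middle one, select that alternative.
\item If the rankings are opposite, select the middle alternative when $y,z\geq1$. Otherwise select the best alternative of the agent with the larger parameter, tossing a fair coin if $y=z$. Let $e(y)\in[-1,1]$ be the other agent's expected transformed payoff in this case, when $z\sim\nu$.
\item If the rankings differ only in the top two, select the best alternative of the agent who reports $y$ with probability $\frac12+\frac{e(y)-e(z)}{20}\in[0.4,0.6]$, and the other's best alternative otherwise.
\end{itemize}
This SCF is neither dictatorial nor given by an ordinal rule.

\textit{Efficiency.} In each case $f$ maximizes $\hat u_1^x+\hat u_2^x$. Thus no lottery Pareto dominates $f(u)$ at a strict profile $u$, which is ex post efficiency. An agent receives his worst alternative only if $y_i<1$. For any SCF $g$, the variables $L_i:=\hat U_i\cdot(g(U)-f(U))$ therefore satisfy $L_i\leq2$ and $L_1+L_2\leq0$. An interim improvement would give $\E L_i\geq0$ for both agents, strictly for one. This is impossible, so $f$ is interim efficient.

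\textit{Incentives.} Take a type with ranking $abc$ and parameter $y$, and multiply its expected transformed payoffs by $821$. Reporting the true ranking with parameter $y'$ yields
\[
610-\int e\,d\nu+e(y')+o(y,y'),
\]
where $o(y,y')$ is his own expected transformed payoff against the opposite ranking. The last two terms add up to the expected sum of both agents' transformed payoffs in that case, which is maximized by $y'=y$. Since $o(y,y)\geq-1$, truth yields at least $607$.

The payoff from any report is at most the probability of obtaining $a$. For each false ranking, the table gives upper bounds on this probability against the four rankings with $\omega=200$.
\[
\begin{array}{c|cccc|c}
\text{report}&abc&acb&bca&cab&\text{sum}\\\hline
acb&1&1&0.25&0.6&2.85\\
bac&0.6&1&0&1&2.6\\
bca&0&1&0&0&1\\
cab&1&0.6&0&0&1.6\\
cba&1&0&0&0&1
\end{array}
\]
The entry $0.25$ holds because, against an opposite ranking, one's reported best alternative is selected only if $z<1$. The two remaining rankings have total weight $21$. A false ranking thus yields at most $200\times2.85+21=591<607$. Hence $f$ is Bayesian incentive compatible.
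\end{ex}

\section{Conclusion}

The conflict between efficiency and incentives without money does not depend on evaluating welfare ex ante. Under a positive density with finite mean on convex type sets, efficiency under imprecise signals already forces a Bayesian incentive compatible rule to be deterministic and ordinal. If beliefs about rankings are locally bounded away from zero, the rule is strategy-proof. With at least three alternatives and unrestricted rankings, it is then a dictatorship.

The corresponding statement is false for interim and ex post efficiency, as Example 2 shows for one prior. We have not characterized the correlated priors that admit nondictatorial rules at the exact interim stage, nor have we measured the welfare loss of second-best rules.

\end{document}
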